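# AN ISOPERIMETRIC INEQUALITY FOR COORDINATED MOTIONS ON A PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much energy a group of agents on a plane must spend in order to wind around one another. Suppose that $n$ agents with priorities $\mu_i$ stay at mutual distance at least $R$ and return to their starting positions after time $\tau$, with pairwise linking numbers $d_{ij}$. We prove that their weighted energy is at least $cR^2\tau^{-1}\sum_{i<j}\min(\mu_i,\mu_j)d_{ij}^2$ with $c=\pi^2/2$, for every $n$, all priorities and every braid. No constant above $\sqrt3\,\pi$ is possible. The bound holds with $c=\sqrt3\,\pi-o(1)$ when the linking of a typical agent is spread over many partners, and concentric roundabouts attain this constant asymptotically. The proofs rest on a sharp inequality for periodic motions of a continuum of bounded density. It compares the distribution of the linking numbers with the Fourier spectrum of the trajectories, and it contains the Banchoff–Pohl isoperimetric inequality.

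**Key words.** cooperative motion planning, braids, linking numbers, isoperimetric inequality, logarithmic energy.

**AMS subject classifications.** 93C85, 49Q10, 20F36, 31A15.

**1. Introduction.** This paper concerns the price of a homotopy type in planar motion planning. Hu, Prandini and Sastry [11] minimize a weighted energy $J_\mu$ over the joint maneuvers of $n$ agents that must keep a distance $R$ from each other. They classify these maneuvers by pure braids, and they compare different types by means of a *twist operator*, which superimposes a rotation of the plane. The simplest invariants of a type are the numbers $d_{ij}$ of turns that the agents make around one another. How much energy do these numbers force?

For a maneuver of duration $\tau$ in which all agents return to their starting positions, we prove

$$J_\mu\ \ge\ \frac{\pi^2}{2}\,\frac{R^2}{\tau}\sum_{i<j}\min(\mu_i,\mu_j)\,d_{ij}^2 .\tag{1.1}$$

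Each pair thus contributes, up to an absolute factor, what it would cost in isolation, although one agent's motion serves $n-1$ pairs at once. When the linking is diffuse, in a sense defined in Section 2, the constant $\pi^2/2\approx4.93$ improves asymptotically to $\sqrt3\,\pi\approx5.44$, and this value is sharp. As one consequence, for many agents of equal priority, rigid rotation of a round hexagonal cluster is an asymptotically cheapest way to perform a full twist.

Topological lower bounds on energy have been sought in several fields. Berger [4], following Freedman and He [8], bounded the energy of a braided magnetic field by the square of its mean crossing number. Eliashberg and Ratiu [7] and Gambaudo and Lagrange [9] bounded the length of an area-preserving isotopy by averaged invariants. These estimates involve first moments. For linking numbers, bounds of this form involve $(\sum|d_{ij}|)^2/n^2$, which is at most $\sum d_{ij}^2$. It is smaller by a factor of order $n$ when one agent circles all the others. (Crossing numbers, on the other hand, also detect braids whose linking numbers vanish.) Second moments of linking numbers were considered for magnetic fields by Akhmet'ev [1], and linking numbers give ropelength bounds in [6]. Optimal geometric braids have been computed numerically in [3], and for three strands with a different cost in [13].

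Two sharp inequalities are closer to ours. Banchoff and Pohl [2] bound the integral of the squared winding number of a closed curve by its squared length over $4\pi$. This corresponds to one moving agent among many at rest. Wang and Zhang [17] recently proved an $L^2$ form of the Ahlfors–Beurling inequality. By duality it controls the *mean* winding rate when all agents move. Our continuum inequality, Theorem 3.2, allows all agents to move and controls every nonnegative convex function of the linking numbers that vanishes at zero. It implies the planar inequality of [2], and one step of its proof implies that of [17] for compactly supported densities. To our knowledge, (1.1) was not known with any constant independent of $n$.

The obstacle is that (1.1) has no instantaneous version: the sum of the squared angular velocities can exceed the sum of the squared speeds by a factor of order $R^{-2}\log n$. Like Hurwitz [12], we therefore work with Fourier series. We continue the positive-frequency part of each trajectory to complex time and bound the number of collisions of the continued trajectories. The twist operator of [11] shifts linking numbers and frequencies by the same amount, and so turns this one estimate into the general theorem.

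Section 2 fixes notation. Section 3 proves the continuum inequality. Section 4 applies it to agents, constructs the roundabouts, and treats arbitrary destinations. Section 5 lists what remains open.

**2. Linking numbers of conflict-free maneuvers.** We identify the plane with $\mathbb C$ and write $A$ for area. Let $T=[t_0,t_f]$ and $\tau=t_f-t_0$. A *maneuver* is a tuple $\alpha=(\alpha_1,\dots,\alpha_n)$ of maps in the Sobolev space $H^1(T,\mathbb C)$. It is *conflict-free* if $|\alpha_i(t)-\alpha_j(t)|\ge R$ for all $t$ and $i\neq j$. It is *closed* if $\alpha(t_0)=\alpha(t_f)$. We number the agents so that their priorities satisfy $\mu_1\ge\dots\ge\mu_n>0$, with $\sum\mu_i=1$. As in [11], the energy is

$$J_\mu(\alpha)=\frac12\sum_i\mu_i\int_T|\dot\alpha_i|^2dt .$$

DEFINITION 2.1 (Winding). *For a nowhere vanishing $w\in H^1(T,\mathbb C)$, let $\operatorname{wind}w=\frac1{2\pi}\int_T\operatorname{Im}(\dot w/w)\,dt$. For a conflict-free maneuver, let*

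$$d_{ij}=\operatorname{wind}(\alpha_i-\alpha_j),\qquad \Lambda=\sum_{i<j}\min(\mu_i,\mu_j)\,d_{ij}^2 .$$

These numbers depend only on the endpoints and the homotopy type. For a closed maneuver the $d_{ij}$ are integers, the *linking numbers* of its braid.

DEFINITION 2.2 (Concentration). *If $\Lambda>0$, the concentration of the linking is*

$$\varepsilon=\frac1\Lambda\sum_i\mu_i\max_{j\ne i}d_{ij}^2 .$$

We call the linking *diffuse* when $\varepsilon$ is small. For example, suppose that the priorities are equal, that $|d_{ij}|\le1$, and that an agent is linked on average with $g$ others. Then $\varepsilon\le2/g$.

**3. An isoperimetric inequality for crowds.** In this section the separation constraint is replaced by a bound on density.

**3.1. Statement of the inequality.** The following notion is a variant of Brenier's generalized flows [5].

DEFINITION 3.1 (Crowd). *A crowd of density at most $\delta$ is a $\sigma$-finite measure space $(X,m)$ with a measurable map $x\mapsto z_x\in H^1(T,\mathbb C)$ such that*

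$$m\{x:z_x(t)\in E\}\le\delta A(E)$$

*for all $t\in T$ and all Borel sets $E$. It is closed if $z_x(t_0)=z_x(t_f)$ for all $x$.*

Call a crowd *bounded* if $m(X)<\infty$ and the $H^1$ norms of the $z_x$ are uniformly bounded. Every crowd is a countable increasing union of bounded ones.

In a bounded crowd, $\int|u-z_y(t)|^{-1}dm(y)$ is bounded uniformly in $u$ and $t$. Hence for almost every pair $(x,y)$, the function $w=z_x-z_y$ satisfies $w(t_0)\ne0$ and $\int_T|\dot w|/|w|\,dt<\infty$. Such a $w$ never vanishes. Therefore

$$d(x,y)=\operatorname{wind}(z_x-z_y)$$

is defined almost everywhere in every crowd.

For closed crowds we take $T=[0,2\pi]$, extend functions periodically, and write $\hat z(k)=\frac1{2\pi}\int_0^{2\pi}z(t)e^{-\mathrm ikt}dt$.

THEOREM 3.2 (Linking and spectrum). *Let $\Psi:\mathbb Z\to[0,\infty)$ be convex, with $\Psi(0)=0$. Every closed crowd of density at most $\delta$ satisfies*

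$$\frac12\iint\Psi\big(d(x,y)\big)\,dm(x)\,dm(y)\ \le\ \pi\delta\int\sum_{k\in\mathbb Z}\Psi(k)\,|\hat z_x(k)|^2\,dm(x).\tag{3.1}$$

*In particular,*

$$\frac12\iint d(x,y)^2\,dm(x)\,dm(y)\ \le\ \frac\delta2\int\!\!\int_0^{2\pi}|\dot z_x|^2\,dt\,dm(x).\tag{3.2}$$

EXAMPLE 1 (Equality). Let $X$ be a disk centered at $0$, let $m=\delta A$, and let $z_x(t)=xe^{\mathrm ik(|x|)t}$, where $k$ is any bounded measurable integer-valued function. Then $d(x,y)=k(|x|)$ whenever $|y|<|x|$. Both sides of (3.1) equal $\pi\delta\int\Psi(k(|x|))|x|^2dm(x)$, for every $\Psi$.

EXAMPLE 2 (One curve). Let $\gamma$ be a closed $H^1$ curve. Fill the plane with resting particles of density $1-\eta$. Add the trajectories $\gamma+y$, where $y$ is distributed with density $\eta$ over a set of unit area. Apply (3.1) with $\delta=1$, divide by $\eta$, and let $\eta\to0$. This gives

$$\int_{\mathbb C}\Psi\big(\operatorname{wind}(\gamma-u)\big)\,dA(u)\le\pi\sum_k\Psi(k)|\hat\gamma(k)|^2 .$$

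For $\Psi(k)=k^2$ and $\gamma$ of constant speed, this is the Banchoff–Pohl inequality.

**3.2. A formula for the winding number.** The proof uses the function

$$\ell(u)=\log|1+u|-\operatorname{Re}u .$$

It has the following properties:

$$|\ell(u)|\le|u|^2\ \text{ for }|u|\le\tfrac12,\qquad \ell(u)\le\min\{\tfrac12|u|^2,\,2|u|\}\le|u|^{3/2}\ \text{ for all }u,\tag{3.3}$$

$$\int_{|u|<\rho}\ell(\xi/u)\,dA(u)=\frac\pi2|\xi|^2\quad\text{for }|\xi|\le\rho .\tag{3.4}$$

The bounds (3.3) follow from the power series and from $\log s\le s-1$. Identity (3.4) holds because the mean of $\ell(\xi/u)$ on the circle $|u|=r$ is $\max\{0,\log(|\xi|/r)\}$.

On $(-\pi,\pi)$ we introduce the measure

$$d\omega(s)=\frac{ds}{\pi|e^{\mathrm is}-1|^2},\qquad\text{for which}\qquad\int|e^{\mathrm iks}-1|^2d\omega(s)=2|k| .\tag{3.5}$$

Call $G$ *admissible* if it is continuous on the closed unit disk, holomorphic inside, and satisfies $|G(\zeta)|\le C|\zeta-1|$ on the unit circle for some $C$. The same bound then holds inside, by the maximum principle applied to $G(\zeta)/(\zeta-1-\eta)$ with $\eta\downarrow0$. For admissible $G$, set

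$$N(G)=\int\ell\big(G(e^{\mathrm is})\big)\,d\omega(s).$$

The next lemma is a boundary form of Jensen's inequality, akin to Carleman's formula.

LEMMA 3.3 (Positivity). *If $G$ is admissible, the integral $N(G)$ converges absolutely, and $N(G)\ge0$.*

*Proof.* Near $s=0$, the quotient $\ell(G(e^{\mathrm is}))/|e^{\mathrm is}-1|^2$ is bounded, by (3.3). Elsewhere it is integrable, because $1+G$ is bounded, holomorphic and not identically zero. For $0<r<1$, Jensen's inequality gives

$$\frac{2\,\ell(G(r))}{1-r^2}\le\int_{-\pi}^{\pi}\frac{\ell(G(e^{\mathrm is}))}{\pi|e^{\mathrm is}-r|^2}\,ds .\tag{3.6}$$

As $r\to1$, the left side is $O(1-r)$. The right side tends to $N(G)$ by dominated convergence, since $|e^{\mathrm is}-r|^2\ge r|e^{\mathrm is}-1|^2$. $\square$

For a polynomial $G$ with $G(1)=0$, the Poisson–Jensen formula shows that $N(G)$ counts the zeros $\zeta$ of $1+G$ in the disk, with weights $(1-|\zeta|^2)/|1-\zeta|^2$. These zeros are the collisions at complex times mentioned in the introduction. Only the sign of $N$ will be needed.

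For a periodic $H^1$ function $w$, put

$$w^+(t)=\sum_{k>0}\hat w(k)e^{\mathrm ikt},\qquad G_t[w](\zeta)=\sum_{k>0}\hat w(k)e^{\mathrm ikt}(\zeta^k-1).$$

The series converge absolutely, and $G_t[w](e^{\mathrm is})=w^+(t+s)-w^+(t)$. Thus $G_t[w]$ is admissible whenever $w^+$ is differentiable at $t$, hence for almost every $t$.

PROPOSITION 3.4 (Winding formula). *If $w$ is a periodic $H^1$ function without zeros, then*

$$\operatorname{wind}w=\frac1{2\pi}\int_0^{2\pi}N\Big(\frac{G_t[w]}{w(t)}\Big)dt-\frac1{2\pi}\int_0^{2\pi}N\Big(\frac{G_t[\bar w]}{\bar w(t)}\Big)dt .$$

*Both terms are finite and nonnegative. In particular, the first is at least $(\operatorname{wind}w)_+$.*

*Proof.* Let $w^-=w-w^+$ and $F(s,t)=w^+(s)+w^-(t)$. Since $\ell(\bar u)=\ell(u)$, the two terms are the integrals, against $d\omega(s)\,dt/2\pi$, of

$$\ell_\pm(s,t)=\ell\Big(\frac{w^\pm(t+s)-w^\pm(t)}{w(t)}\Big).$$

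By (3.3), the positive part of $\ell_\pm$ is at most $C|w^\pm(t+s)-w^\pm(t)|^2$. This is integrable, by Parseval's identity and (3.5). The integrals of $\ell_\pm$ in $s$ are nonnegative by Lemma 3.3, so the negative parts are integrable too.

With $v=w^+-w^-$, we have

$$\ell_+-\ell_-=\log|F(t+s,t)|-\log|F(t,t+s)|+\operatorname{Re}\frac{v(t)-v(t+s)}{w(t)} .$$

Integrate over the region $|s|>\eta$, where each term is integrable. The substitution $(s,t)\mapsto(-s,t+s)$ preserves the region and the measure, and it exchanges the two logarithms. Their integrals therefore cancel.

The function $\int_{|s|>\eta}(v(t)-v(t+s))\,d\omega(s)$ is obtained from $v$ by the Fourier multiplier $\int_{|s|>\eta}(1-\cos ks)\,d\omega(s)$. By (3.5), this multiplier increases to $|k|$ as $\eta\downarrow0$. So the function converges in $L^2$ to $\sum_kk\hat w(k)e^{\mathrm ikt}=-\mathrm i\dot w$. Since $\operatorname{Re}(-\mathrm i\dot w/w)=\operatorname{Im}(\dot w/w)$, the formula follows. $\square$

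**3.3. An estimate at a fixed time.** We now integrate $N$ over all pairs of particles. The density bound is needed at one instant only. Up to normalization, the quantity $\int|G|^2d\omega$ below is the local Dirichlet integral of Richter and Sundberg [15].

PROPOSITION 3.5 (Pair estimate). *Let $m(X)<\infty$. Let $x\mapsto a_x\in\mathbb C$ be bounded and measurable, and suppose that the image of $m$ under this map is at most $\delta A$. Let $(G_x)$ be a measurable, uniformly bounded family of functions, admissible for almost every $x$, with $\iint|G_x(e^{\mathrm is})|^{3/2}d\omega\,dm<\infty$. Then*

$$\frac12\iint N\Big(\frac{G_x-G_y}{a_x-a_y}\Big)dm(x)\,dm(y)\le\frac{\pi\delta}2\iint|G_x(e^{\mathrm is})|^2\,d\omega(s)\,dm(x).$$

*Proof.* Fix $s$, and put $\xi_x=G_x(e^{\mathrm is})$ and $b_x=a_x+\xi_x$. For almost every $(x,y)$,

$$\ell\Big(\frac{\xi_x-\xi_y}{a_x-a_y}\Big)=\ell\Big(\frac{\xi_x}{a_x-a_y}\Big)+\ell\Big(\frac{\xi_y}{a_y-a_x}\Big)+\log\frac{|b_x-b_y|\,|a_x-a_y|}{|b_x-a_y|\,|a_x-b_y|}.\tag{3.7}$$

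Let $\sigma_a$ and $\sigma_b$ be the images of $m$ under $a$ and $b$. Both have compact support, and $\sigma_a$ has bounded density. Hence everything on the right of (3.7) is integrable, except possibly $\log|b_x-b_y|$, which is bounded above.

If the integral of $\log|b_x-b_y|$ is $-\infty$, so is that of the last term of (3.7). Otherwise the last term has integral $\iint\log|u-u'|\,d\sigma(u)\,d\sigma(u')$, where $\sigma=\sigma_b-\sigma_a$. This quantity is nonpositive for any difference of two compactly supported positive measures of equal mass and finite logarithmic energy [16, Lemma I.1.8]. In both cases,

$$\frac12\iint\ell\Big(\frac{\xi_x-\xi_y}{a_x-a_y}\Big)dm\,dm\le\iint\ell\Big(\frac{\xi_x}{a_x-a_y}\Big)dm\,dm .$$

Now integrate against $d\omega(s)$. By (3.3), the positive parts of both integrands are at most

$$2\big(|\xi_x|^{3/2}+|\xi_y|^{3/2}\big)\,|a_x-a_y|^{-3/2}.$$

This is integrable in $(s,x,y)$, because $\int|a_x-a_y|^{-3/2}dm(y)$ is bounded in $x$. We may therefore change the order of integration, and we obtain

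$$\frac12\iint N\Big(\frac{G_x-G_y}{a_x-a_y}\Big)dm\,dm\le\iint N\Big(\frac{G_x}{a_x-a_y}\Big)dm\,dm .$$

Choose $\rho$ larger than all $|a_x-a_y|$ and all values of $|G_x|$. Since $N\ge0$, the density bound gives, for almost every $x$,

$$\int N\Big(\frac{G_x}{a_x-a_y}\Big)dm(y)\le\delta\int_{|u|<\rho}N\Big(\frac{G_x}u\Big)dA(u)=\frac{\pi\delta}2\int|G_x(e^{\mathrm is})|^2d\omega(s).$$

The equality is (3.4), and the change of order is again justified by (3.3). Integration in $x$ completes the proof. $\square$

REMARK 1. Take $G_x(\zeta)=v_x(\zeta-1)$ with $v$ bounded. By the zero count after Lemma 3.3, $N(q(\zeta-1))=(2\operatorname{Re}q-1)_+$. Hence

$$\frac12\iint\Big(2\operatorname{Re}\frac{v_x-v_y}{a_x-a_y}-1\Big)_+dm\,dm\le\pi\delta\int|v_x|^2dm .$$

Drop the positive part and choose $v_x=\overline{C_x}/(\pi\delta)$, where $C_x=\int(a_x-a_y)^{-1}dm(y)$. The result is $\int|C_x|^2dm\le\frac{\pi\delta}{2}m(X)^2$. This is the planar inequality of [17, Theorem 1.10] for compactly supported densities, which is proved there by integral geometry.

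**3.4. Proof of Theorem 3.2 by twisting.** By monotone convergence we may assume that the crowd is bounded. The functions $G_t[z_x]$ are then uniformly bounded, and

$$\int_0^{2\pi}|G_t[z_x](e^{\mathrm is})|^{3/2}dt\le C|s|^{3/2}$$

uniformly in $x$. Since $\int|s|^{3/2}d\omega<\infty$, Fubini's theorem shows that Proposition 3.5 applies, for almost every $t$, to $a_x=z_x(t)$ and $G_x=G_t[z_x]$.

Average its conclusion over $t$. On the left, apply Proposition 3.4 to $w=z_x-z_y$. On the right, use Parseval's identity and (3.5). We get

$$\frac12\iint d(x,y)_+\,dm\,dm\le\pi\delta\int\sum_kk_+|\hat z_x(k)|^2dm .\tag{3.8}$$

Next apply the twist operator of [11, Definition 3.7]. For an integer $j$, the trajectories $e^{-\mathrm ijt}z_x(t)$ form a closed crowd with the same density bound. Its linking numbers are $d(x,y)-j$, and its $k$th Fourier coefficients are $\hat z_x(k+j)$. For this crowd, (3.8) is exactly (3.1) with $\Psi(k)=(k-j)_+$. Reversing time gives (3.1) with $\Psi(k)=(-k-j)_+$.

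Finally, every $\Psi$ in the theorem has the form

$$\Psi(k)=\sum_{j\ge0}c_j(k-j)_++\sum_{j\ge0}c_j'(-k-j)_+,\qquad c_j,c_j'\ge0 .$$

Here $c_0=\Psi(1)$, $c_0'=\Psi(-1)$, and the other coefficients are second differences of $\Psi$. Summation proves (3.1), and $\Psi(k)=k^2$ gives (3.2). $\square$

**3.5. Crowds that do not return.** For a crowd on an interval of length $\tau$, write

$$\|d\|=\Big(\frac12\iint d^2\,dm\,dm\Big)^{1/2},\qquad S=\Big(\tau\int\!\!\int_T|\dot z_x|^2dt\,dm\Big)^{1/2}.$$

Both are invariant under affine changes of time. For closed crowds, (3.2) reads $\|d\|\le\sqrt{\delta/4\pi}\,S$.

COROLLARY 3.6. *Every crowd of finite mass $M$ and density at most $\delta$ satisfies*

$$\|d\|\le\sqrt{\frac{\delta}{4\pi}}\,\Big(S+\|z(t_f)-z(t_0)\|_{L^2(m)}\Big)+\frac32M .$$

*Proof.* See Appendix A. $\square$

In particular, for a smooth area-preserving isotopy of a bounded region, $S$ controls the $L^2$ norm of the pairwise winding, up to an additive constant that depends only on the region. Long rigid rotations of a disk show that the coefficient of $S$ is sharp.

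**4. Energy of conflict-free maneuvers.** We now return to finitely many agents. In the proofs we rescale so that $R=1$ and $T=[0,2\pi]$, and we put

$$V^2=\sum_i\frac{\mu_i}{2\pi}\int_0^{2\pi}|\dot\alpha_i|^2dt .$$

In the original units, $J_\mu=2\pi^2R^2V^2/\tau$.

Priorities are handled by considering the first $h$ agents, for each $h\le n$. Define

$$V_h^2=\sum_{i\le h}\frac1{2\pi}\int_0^{2\pi}|\dot\alpha_i|^2dt,\qquad D_h^2=\sum_{i<j\le h}d_{ij}^2,\qquad K_h^2=\sum_{i\le h}\max_{j\ne i}d_{ij}^2 .$$

Let $\nu_h=\mu_h-\mu_{h+1}\ge0$, with $\mu_{n+1}=0$. Then

$$\sum_h\nu_hV_h^2=V^2,\qquad\sum_h\nu_hD_h^2=\Lambda,\qquad\sum_h\nu_hK_h^2=\varepsilon\Lambda,\qquad\sum_h\nu_hh=1 .\tag{4.1}$$

As in Onsager's treatment of point charges, we smear each agent over a disk. The *$L$-crowd* of the first $h$ agents consists of the trajectories $\alpha_i+y$, where $i\le h$ and $y$ is uniformly distributed in $\{|y|<L\}$. Each agent has total mass one.

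**4.1. A bound for every type.**

THEOREM 4.1 (Energy–linking inequality). *Every closed conflict-free maneuver satisfies*

$$J_\mu\ge\frac{\pi^2}2\,\frac{R^2}\tau\,\Lambda .$$

*Proof.* Take $L=1/2$. The disks are disjoint at all times, so the crowd has density at most $4/\pi$. Since $|y-y'|<1\le|\alpha_i-\alpha_j|$, the trajectories $\alpha_i+y$ and $\alpha_j+y'$ have linking number $d_{ij}$ when $i\ne j$. Thus (3.2) gives $D_h^2\le4V_h^2$. By (4.1), $\Lambda\le4V^2$. $\square$

REMARK 2. Suppose instead that the constraint is the disjointness of the translates $\alpha_i(t)+Z$ of a bounded connected open set $Z$. Smearing over $Z$ gives $\Lambda\le\pi V^2/A(Z)$ in the same way. When $Z$ is a square, this is the best constant independent of $n$. To see this, take equal priorities and let one agent circle a round, tightly packed block of all the others, at radius $\sqrt{nA(Z)/\pi}+O(1)$.

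**4.2. Diffuse linking.** Disks do not tile the plane, and the ratio of $\pi^2/2$ to $\sqrt3\,\pi$ is their maximal packing density. This factor can be recovered by smearing over larger disks. Let $\kappa=2\pi/\sqrt3$.

THEOREM 4.2 (Asymptotic constant). *Every closed conflict-free maneuver with $\Lambda>0$ and concentration $\varepsilon$ satisfies*

$$J_\mu\ge\frac{\sqrt3\,\pi}{(1+5\varepsilon^{1/4})^2}\,\frac{R^2}\tau\,\Lambda .$$

*Proof.* By Oler's inequality [14], a compact convex set of area $a$ and perimeter $P$ contains at most $2a/\sqrt3+P/2+1$ points at mutual distance at least one. Hence the $L$-crowd has a density bound $\delta$ with

$$\pi\delta=\kappa+\pi/L+1/L^2\le(\sqrt\kappa+1/L)^2 .$$

Let $\tilde d_{ij}$ be the mean over $y,y'$ of the linking number of $\alpha_i+y$ and $\alpha_j+y'$. Jensen's inequality and (3.2) give

$$\Big(\sum_{i<j\le h}\tilde d_{ij}^{\,2}\Big)^{1/2}\le(\sqrt\kappa+1/L)V_h .\tag{4.2}$$

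We compare $\tilde d_{ij}$ with $d_{ij}$. Let $w=\alpha_i-\alpha_j$ and $U=y-y'$. The variable $U$ has a bounded radial density and satisfies $|U|<2L$. Averaging over circles shows that $1/(w+U)$ has mean $\mathbb P(|U|<|w|)/w$. By Definition 2.1 and Fubini's theorem,

$$|d_{ij}-\tilde d_{ij}|\le\frac1{2\pi}\int_0^{2\pi}\frac{|\dot\alpha_i|+|\dot\alpha_j|}{|\alpha_i-\alpha_j|}\,\mathbf 1_{\{|\alpha_i-\alpha_j|<2L\}}\,dt .$$

The function $1/|u|$ is subharmonic away from $0$. Average it over the disjoint disks of radius $1/2$ about the points $\alpha_j-\alpha_i$. For each $i$ and $t$ this gives

$$\sum_{j:\,0<|\alpha_i-\alpha_j|<2L}\frac1{|\alpha_i-\alpha_j|}\le\frac4\pi\int_{1/2\le|u|\le2L+1/2}\frac{dA(u)}{|u|}=16L .$$

By the Cauchy–Schwarz inequality, it follows that $\sum_{i<j\le h}|d_{ij}|\,|d_{ij}-\tilde d_{ij}|\le16LK_hV_h$. Writing $d_{ij}^2=d_{ij}\tilde d_{ij}+d_{ij}(d_{ij}-\tilde d_{ij})$ and using (4.2), we find

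$$D_h^2\le(\sqrt\kappa+1/L)D_hV_h+16LK_hV_h .$$

Multiply by $\nu_h$, sum over $h$, and apply the Cauchy–Schwarz inequality with (4.1). The result is

$$\sqrt\Lambda\le\big(\sqrt\kappa+1/L+16L\sqrt\varepsilon\big)V .$$

For $L=\varepsilon^{-1/4}/4$, the factor in parentheses is $\sqrt\kappa+8\varepsilon^{1/4}\le\sqrt\kappa\,(1+5\varepsilon^{1/4})$. Since $2\pi^2/\kappa=\sqrt3\,\pi$, the theorem follows. $\square$

**4.3. Roundabouts.** Example 1 has a discrete counterpart. Let $k_2,\dots,k_n$ be integers, not all zero, that form $p$ constant runs. We call the runs *lanes*, and let $q(j)\in\{1,\dots,p\}$ be the lane of agent $j$. Let $\lambda_1=0,\lambda_2,\dots$ be the points of the hexagonal lattice of spacing one, in order of nondecreasing modulus.

DEFINITION 4.3 (Roundabout). *The roundabout with data $(k_j)$ is the closed maneuver given, in normalized units, by $\alpha_1\equiv0$ and*

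$$\alpha_j(t)=\big(|\lambda_j|+q(j)-1\big)\frac{\lambda_j}{|\lambda_j|}\,e^{\mathrm ik_jt},\qquad j\ge2 .$$

The lanes rotate rigidly, and agents of higher priority are nearer the center.

THEOREM 4.4 (Asymptotic optimality of roundabouts). *The roundabout is conflict-free and has $d_{ij}=k_j$ for $i<j$. Let $J^{\rm rb}$ be its energy. Let $J^*$ be the infimum of $J_\mu$ over all closed conflict-free maneuvers with these linking numbers, with arbitrary starting positions. Then*

$$\frac{\sqrt3\,\pi}{(1+5\varepsilon^{1/4})^2}\,\frac{R^2}\tau\,\Lambda\ \le\ J^*\ \le\ J^{\rm rb}\ \le\ \sqrt3\,\pi\,(1+2p\sqrt\varepsilon)^2\,\frac{R^2}\tau\,\Lambda .$$

*In particular, $J^{\rm rb}/J^*\to1$ as $p\sqrt\varepsilon\to0$.*

*Proof.* Two agents in the same lane keep a constant distance. It is at least one, because adding the same amount to the moduli of two points does not decrease their distance. If $i<j$ lie in different lanes, or if $i=1$, then $|\alpha_j|\ge|\alpha_i|+1$. So there is no conflict, and in each case $d_{ij}=k_j$. Consequently

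$$\Lambda=\sum_{j\ge2}(j-1)\mu_jk_j^2,\qquad\sum_{j\ge2}\mu_jk_j^2\le\varepsilon\Lambda .$$

The Voronoi cells of the lattice have area $\sqrt3/2$ and circumradius $1/\sqrt3$. The cells of $\lambda_1,\dots,\lambda_{j-1}$ therefore cover the open disk of radius $|\lambda_j|-1/\sqrt3$ about $0$. Comparing areas gives $|\lambda_j|\le\sqrt{(j-1)/\kappa}+1/\sqrt3$, and hence $|\alpha_j|\le\sqrt{(j-1)/\kappa}+p$. By Minkowski's inequality,

$$V=\Big(\sum_{j\ge2}\mu_jk_j^2|\alpha_j|^2\Big)^{1/2}\le\sqrt{\Lambda/\kappa}+p\sqrt{\varepsilon\Lambda}\le\sqrt{\Lambda/\kappa}\,(1+2p\sqrt\varepsilon).$$

This is the upper bound. The lower bound is Theorem 4.2. $\square$

EXAMPLE 3 (Full twists). If all $k_j$ equal $k\ne0$, the roundabout is a rigid rotation, and its braid is the $k$th power of the full twist. Put $r=\sum_j(j-1)\mu_j$. Then $\Lambda=k^2r$ and $\varepsilon=1/r$. With the starting positions free, the least energy of this braid is therefore

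$$\sqrt3\,\pi\,\frac{R^2k^2}{\tau}\,r\,\big(1+O(r^{-1/4})\big)\qquad(r\to\infty),$$

uniformly in $n$, $k$ and the priorities. For equal priorities, $r=(n-1)/2$. So the constant in Theorem 4.1 cannot be replaced by any number above $\sqrt3\,\pi$. Choosing the best *rigid* rotation is, for equal priorities, the penny-packing problem of Graham and Sloane [10]. We see that non-rigid motions gain nothing to leading order.

EXAMPLE 4 (Prescribed statistics). Take equal priorities. Fix $p$ distinct integers, not all zero, and positive proportions $f_1,\dots,f_p$ with sum one. Assign the $q$th integer to the $q$th lane, and end that lane at agent $\lfloor n\sqrt{f_1+\dots+f_q}\rfloor$. As $n\to\infty$, the integers occur as linking numbers in the prescribed proportions, and $\varepsilon=O(1/n)$. Thus Theorem 4.2 is asymptotically sharp for every such distribution of linking numbers.

**4.4. Arbitrary destinations.** For maneuvers that are not closed, the inequality holds with additive terms that do not depend on the type.

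THEOREM 4.5. *Every conflict-free maneuver from $(a_1,\dots,a_n)$ to $(b_1,\dots,b_n)$ satisfies*

$$\sqrt\Lambda\le\frac1{\pi R}\Big(\sqrt{2\tau J_\mu}+\Big(\sum_i\mu_i|b_i-a_i|^2\Big)^{1/2}\Big)+2\sqrt n .$$

*Proof.* Consider the $\frac12$-crowd of the first $h$ agents. It has $M=h$, $\delta=4/\pi$ and $S=2\pi V_h$. If $|u|<1\le|w|$, then $1+u/w$ stays in the right half-plane, so the windings of $w+u$ and $w$ differ by less than $1/2$. Hence $D_h\le\|d\|+h/(2\sqrt2)$. Corollary 3.6 now gives

$$D_h\le2V_h+\frac1\pi\Big(\sum_{i\le h}|b_i-a_i|^2\Big)^{1/2}+2h .$$

Apply Minkowski's inequality with the weights $\nu_h$, using (4.1) and $\sum_h\nu_hh^2\le n$. $\square$

Once one feasible maneuver is known, Theorem 4.5 excludes every type whose $\Lambda$ is too large. It can thus serve as a test in the search over types of [11, Section 4.4].

REMARK 3. The last term in Theorem 4.5 cannot be dropped, even if the constant $1/\pi$ is enlarged. Take $R=1$ and equal priorities. Move one agent from $0$ to $1$ at constant speed, while the others rest at the nonzero points of $3\mathbb Z+3\mathrm i\mathbb Z$ in a large disk about $0$. The winding about the point $\rho e^{\mathrm i\phi}$ has modulus $|\sin\phi|/(2\pi\rho)+O(\rho^{-2})$. So $n\Lambda$ grows like $\log n$, while $nJ_\mu$ and $n\sum\mu_i|b_i-a_i|^2$ stay fixed. The same computation shows the failure of the instantaneous inequality mentioned in the introduction.

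**5. Conclusions and future directions.** The energy of a closed conflict-free maneuver controls the weighted sum of its squared linking numbers, with a constant independent of the number of agents, their priorities and the braid. The constant is exact for crowds and for square protection zones. For round zones it is asymptotically exact when the linking is diffuse.

For round zones, the best constant valid for all $n$ and all braids lies between $\pi^2/2$ and $\sqrt3\,\pi$, and we have not determined it. Nor do we know whether a cheapest full twist is exactly rigid for every $n$, or which crowds give equality in (3.2). Finally, linking numbers do not determine the type, as observed in [11, Section 2]. Comparable inequalities for higher invariants of pure braids would be needed to price the types that $\Lambda$ does not detect.

**Appendix A. Proof of Corollary 3.6.** We may assume that $M>0$ and $S<\infty$. Put $a_x=z_x(t_0)$ and $b_x=z_x(t_f)$. Let $B$ be the disk of area $M/\delta$ about $0$, with the uniform probability measure. We build a closed crowd on $X\times B$. The particle $(x,u)$ first follows $z_x$, and then moves at constant velocity along each of the three segments

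$$b_x\ \to\ b_x+u\ \to\ a_x+u\ \to\ a_x .$$

On the first and third segments, the distribution of the particles is an average of translates of a measure of density at most $\delta$. On the second, it is the convolution of a measure of mass $M$ with the uniform probability measure on $B$. Its density is then at most $M/A(B)=\delta$. So the new crowd has density at most $\delta$.

The mean of $|u|^2$ over $B$ is $M/(2\pi\delta)$. The values of the functional $S$ on the four stages are therefore

$$S,\qquad\frac M{\sqrt{2\pi\delta}},\qquad\|b-a\|_{L^2(m)},\qquad\frac M{\sqrt{2\pi\delta}} .$$

Give the stages durations proportional to these values, omitting any stage whose value is zero. The value for the whole closed crowd is then their sum. By (3.2), its linking numbers $d'$ satisfy

$$\|d'\|\le\sqrt{\frac\delta{4\pi}}\,\big(S+\|b-a\|_{L^2(m)}\big)+\frac M{\sqrt2\,\pi}.$$

During each added stage, the difference of almost every pair of particles moves along a segment that misses $0$. It therefore winds by less than $1/2$. Hence $|d'-d|\le3/2$ almost everywhere, and $\|d\|\le\|d'\|+3M/(2\sqrt2)$. Since $1/(\sqrt2\,\pi)+3/(2\sqrt2)<3/2$, the corollary follows. $\square$
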